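# Covert Embedding for a Receiver That Cannot Decode the Innocent Codeword

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arumugam and Bloch determined how much covert information fits in an innocent codebook whose rate approaches the capacity of the warden's channel, assuming that the covert receiver decodes this codebook. We remove that assumption. Let the receiver and the warden observe binary symmetric channels with crossover probabilities $p$ and $q<p$, and allow a secret key. If $\mathbb H_b(q)<\frac{2p(1-p)}{p^2+(1-p)^2}\log 2$, the optimal number of covert nats per flipped symbol is exactly $-\log(e^{\mathbb H_b(p)}-1)$. Every reliable innocent codebook attains this value, and no joint design of the two codes exceeds it. For all $p>q$ we prove a weaker upper bound, which shows that the throughput drops discontinuously at $p=q$. We also give channels that meet the known condition for keyless embedding but on which keyless deterministic encoders obey a different law. When the innocent code backs off from capacity by $G_n$ nats, with $\sqrt n\ll G_n\ll n$, the payload scales with $\sqrt{G_n}$ instead of $\sqrt n$. Throughout, the covertness constraint is a relative entropy that vanishes more slowly than any power of the blocklength $n$.

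## I. Introduction

A transmitter that must hide the existence of its message can send only $O(\sqrt n)$ bits in $n$ uses of a typical noisy channel [2]. For point-to-point channels, the constant in this square-root law is known [3], [4], as are conditions under which no key is needed [3], [5]. Arumugam and Bloch [1] extended the theory to a transmitter whose innocent behavior is to send a codeword that the warden decodes. Later work treated embedding in a given code [6], a separate non-covert transmitter [7], Gaussian overlays [8], and detection by a warden who sometimes fails to decode [9].

In [1], [6]–[8], the covert receiver decodes or cancels the innocent signal. If the innocent code runs at the warden's capacity, this excludes every receiver whose capacity is smaller. Such a receiver may have no interest in the innocent message, so it is natural to ask whether the throughput of [1] survives when he ignores it. The answer is not obvious, because [1] allows the innocent codebook to be designed together with the covert one.

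The question is related to coding with transmitter side information [10]. For an i.i.d. binary host, the rate–cost tradeoff is known [11], [12], and its slope at the origin is $-\log(e^{\mathbb H_b(p)}-1)$. Here the host is a codeword, and the structure of a codebook can be exploited [13]. Without covertness, this is a cognitive Z-interference problem, solved in [14] for a noiseless primary link. Capacity-achieving codes are known to resemble noise to first order [15], [16], but such estimates have $o(n)$ error terms, which can exceed the entire covert payload. Covert communication with side information was studied in [17], where the warden does not know the state. In our setting he decodes it.

We prove three results for a warden with a binary symmetric channel (BSC).

1. For a BSC receiver satisfying (8) below, the i.i.d. dirty-paper slope is the exact keyed throughput, optimized over all capacity-achieving innocent codebooks (Theorems 1 and 2).
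2. For every BSC receiver noisier than the warden, the throughput per flip is below that of [1] by at least the receiver's capacity (Theorem 3).
3. For certain symmetric receivers that satisfy the keyless condition of [1], the payload of keyless deterministic encoders is governed by the innocent code's backoff from capacity (Theorem 4).

The achievability proofs adapt known schemes, and the contribution lies in the converses. Their main step shows that covertness keeps the flips away from those positions at which the codebook's structure makes the innocent symbol predictable.

Sections II and III give the notation and the model. Section IV develops the converse method, and Section V states and proves the theorems. The lemmas are proved in the appendices.

## II. Notation

Logarithms are natural. Boldface letters denote sequences of length $n$, and $\mathbf O_{\sim\ell}$ is $\mathbf O$ without position $\ell$. We write $\mathbb D$ for relative entropy, $\mathbb I$ for mutual information, and $\mathbb H_b$ for binary entropy. The divergence between the distributions on $\{-1,1\}$ with means $s$ and $t$ is $d(s\|t)$. The divergence between Bernoulli distributions with parameters $a$ and $b$ is $d_b(a\|b)$. Constants in $O(\cdot)$ may depend on the channels and on fixed parameters, but not on $n$ or on the code.

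## III. Channel model

Alice's input alphabet is $\{-1,1\}$. We call a channel *symmetric* if it draws $\varrho$ from a finite subset of $[0,1]$ independently of the input, applies a BSC with crossover probability $(1-\varrho)/2$, and reveals $\varrho$. An erasure corresponds to $\varrho=0$.

The warden Willie has a BSC with crossover probability $q\in(0,\frac12)$. The receiver Bob has a memoryless symmetric channel with $\varrho<1$ and $\mathbb E\varrho>0$.

For $x\in[-1,1]$, let $P_x$ be Bob's output distribution when the input has mean $x$. Define
$$
\Phi(x,t)=\mathbb D(P_x\|P_t)=\mathbb E\,d(\varrho x\|\varrho t),
$$
$$
C_B=\Phi(1,0),\qquad D_B=\Phi(1,-1)=2\mathbb E[\varrho\operatorname{artanh}\varrho],\qquad v_B(\mu)=\Phi(1-2\mu,1).
$$
Thus $C_B$ is Bob's capacity, and $v_B(\mu)$ is the divergence caused by flipping a known symbol with probability $\mu$. Define $C_W$, $D_W$ and $v_W$ in the same way for Willie. Then $v_W(\mu)\sim\chi\mu^2/2$ as $\mu\to0$, where $\chi=\frac{(1-2q)^2}{q(1-q)}$.

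We use three elementary facts:
$$
|\partial_x\Phi(x,t)|\le \tfrac{D_B}{2}(1+|t|),\tag{1}
$$
$$
\Phi(s,t)\le \mathbb E[\varrho^2]\,d(s\|t),\qquad d(s\|t)\ge\tfrac12(s-t)^2,\tag{2}
$$
$$
\Phi(0,1)=\tfrac{D_B}{2}-C_B.\tag{3}
$$
The first follows from $\partial_xd(\varrho x\|\varrho t)=\varrho(\operatorname{artanh}\varrho x-\operatorname{artanh}\varrho t)$. The second follows by comparing second derivatives in $s$, and the third by direct evaluation.

A code has a uniform innocent message $W_2\in\{1,\dots,M_2\}$ and public innocent codewords $\mathbf s_1,\dots,\mathbf s_{M_2}$. Alice and Bob share a finite-valued key $K$ that Willie does not know. If $W_1=0$, Alice sends $\mathbf s_{W_2}$. Otherwise $W_1$ is uniform on $\{1,\dots,M_1\}$, and she sends a function of the independent variables $(W_1,W_2,K)$. The code is *keyless* if $K$ is constant, in which case the encoder is deterministic, as in [1].

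A sequence of codes is *reliable* if Bob's average error probability for $W_1$ and Willie's for $W_2$ vanish, both when $W_1=0$ and when $W_1\ne0$. Unlike in [1], Bob need not decode $W_2$.

Let $\overline Q_j$ and $\widehat Q_j$ be Willie's output distributions given $W_2=j$, when $W_1=0$ and when $W_1\neq0$ respectively. Fix $\delta_n\to0$ with $\delta_n=n^{-o(1)}$. The sequence is *covert* if
$$
\mathbb D(\widehat Q_j\|\overline Q_j)\le\delta_n\quad\text{for every }j.
$$
Define the flip budget $N_n$ by $n\,v_W(N_n/n)=\delta_n$, so that $N_n\sim\sqrt{2n\delta_n/\chi}$. The optimal throughput, in nats per flip, is
$$
c^\star=\sup\ \liminf_{n\to\infty}\frac{\log M_1}{N_n},
$$
where the supremum is over reliable covert sequences with $\log M_2=nC_W-o(n)$. In these units, the value found in [1] for a BSC receiver with $p<q$ is $D_B$.

## IV. Preliminaries

Fix a reliable covert sequence and condition on $W_1\ne0$. Restrict $W_2$ to the messages for which Willie's error probability under $W_1=0$ is below $\frac12$. For large $n$ this keeps at least half of the messages, so Bob's error probability still vanishes. The remaining innocent codewords are distinct.

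Let $\mathbf S=\mathbf s_{W_2}$, let $\mathbf X$ be the transmitted word, and let $U=(W_1,K)$, which is independent of $\mathbf S$. Let $\overline{\mathbf Z}$ be the output of Willie's channel with input $\mathbf S$. Set
$$
F=\sum_\ell\mathbb P(X_\ell\ne S_\ell),\qquad G=nC_W-\mathbb I(\mathbf S;\overline{\mathbf Z}).
$$

We compare Bob with auxiliary receivers that see both $S_\ell$ and $X_\ell$. A *probe* is a channel $V(o|a,b)$ from $\{-1,1\}^2$ to a finite set for which
$$
v_V(\mu)=\mathbb D\big((1-\mu)V(\cdot|a,a)+\mu V(\cdot|a,-a)\,\big\|\,V(\cdot|a,a)\big)
$$
is finite and does not depend on $a$. Its innocent version is $\overline V(\cdot|a)=V(\cdot|a,a)$, and $\overline V_t$ is the output distribution of $\overline V$ for an input of mean $t$. The channels of Bob and Willie, applied to the second argument, are probes $V_B$ and $V_W$.

For a distribution $\pi$ of a pair $(S,X)$, we write $s=\mathbb ES$, $x=\mathbb EX$ and $\phi=\mathbb P(S\ne X)$, so that $|x-s|\le2\phi$. We set
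$$
\Delta_V(\pi,t)=\mathbb D(\pi V\|\overline V_t).
$$
Only pairs $(\pi,t)$ with $d(s\|t)<\infty$ occur below, and for these $\Delta_V$ is finite.

Let $\mathbf O$ be obtained by applying $V$ independently to each $(S_\ell,X_\ell)$. Define
$$
\begin{aligned}
\mathcal D(V)&=\mathbb D\big(P_{\mathbf O|U}\,\|\,P_{\mathbf S}\overline V^{\otimes n}\,|\,P_U\big),\\
\mathcal U(V)&=\mathbb D\big(P_{\mathbf O|U}\,\|\,\overline V_0^{\otimes n}\,|\,P_U\big),\\
\mathcal W(V)&=\mathbb D\big(P_{\mathbf O|\mathbf S}\,\|\,\overline V^{\otimes n}(\cdot|\mathbf S)\,|\,P_{\mathbf S}\big).
\end{aligned}
$$
Covertness gives $\mathcal W(V_W)\le\delta_n$. The first lemma collects standard estimates and is proved in Appendix A.

**Lemma 1.** *We have $F\le N_n$ and $G\le nC_W-\log M_2+O(\sqrt n)$. Every probe satisfies $\mathcal D(V)\le v_V(1)F$. Moreover,*
$$
(1-o(1))\log M_1\le\mathcal D(V_B)+\log2.\tag{4}
$$

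Given probes $V^0$ and $V^1$, let $V^\tau$ use $V^1$ with probability $\tau$ and $V^0$ otherwise, and reveal its choice. For the output $\mathbf O$ of $V^\tau$, define:

- $\pi_\ell$, the distribution of $(S_\ell,X_\ell)$ given $(U,\mathbf O_{\sim\ell})$, with parameters $s_\ell,x_\ell,\phi_\ell$;
- $t_\ell$, the posterior mean of $S_\ell$ computed from $\mathbf O_{\sim\ell}$ under the assumption that $\mathbf X=\mathbf S$;
- $\nu_\ell=\mathbb P(X_\ell\ne S_\ell\,|\,\mathbf S,\mathbf O_{\sim\ell})$.

The structure of the innocent codebook enters through $t_\ell$, which would be zero for a uniform i.i.d. host.

**Lemma 2.** *For $\tau\in(0,1)$,*
$$
\begin{aligned}
\tfrac{d}{d\tau}\mathcal D(V^\tau)&=\textstyle\sum_\ell\mathbb E[\Delta_{V^1}(\pi_\ell,t_\ell)-\Delta_{V^0}(\pi_\ell,t_\ell)],\\
\tfrac{d}{d\tau}\mathcal U(V^\tau)&=\textstyle\sum_\ell\mathbb E[\Delta_{V^1}(\pi_\ell,0)-\Delta_{V^0}(\pi_\ell,0)],\\
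\tfrac{d}{d\tau}\mathcal W(V^\tau)&=\textstyle\sum_\ell\mathbb E[v_{V^1}(\nu_\ell)-v_{V^0}(\nu_\ell)].
\end{aligned}
$$

This is a chain-rule identity of the kind behind area theorems [18] and auxiliary-receiver converses [19]. It is also proved in Appendix A. Using all three identities along the same path gives our main tool, proved in Appendix B.

**Lemma 3.** *Let $V^1=V_B$, let $V^0$ be a probe, and put $\Theta(\pi,t)=\Phi(x,t)-\Delta_{V^0}(\pi,t)$. Suppose that there are constants $A,\eta>0$, $\gamma\ge0$ and $\tau_0\in(0,1]$ such that, for all $\pi$, $t$ and $\mu$:*

- *(A) $\overline{V^0}$ is symmetric and has capacity less than $C_W$;*
- *(B) $v_B(\mu)-v_{V^0}(\mu)\ge\eta\mu^2$ and $\tau_0v_B+(1-\tau_0)v_{V^0}\le v_W$;*
- *(C) $\Theta(\pi,t)\le A\phi-\eta(s-t)^2$;*
- *(D) $\Theta(\pi,t)\le(\gamma+A|t|)\phi$.*

*Then*
$$
\mathcal D(V^{\tau_0})\le\big(v_{V^0}(1)+\tau_0\gamma\big)F+O\big(\sqrt{\delta_n(G+F)}\big).\tag{5}
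$$

The error term in (5) is $o(N_n)$ whenever $G=o(n)$. This is why first-order optimality of the innocent code suffices for a converse at the scale $N_n$.

## V. Main results

Define
$$
c_B=-\log(2e^{-C_B}-1).\tag{6}
$$
For a BSC with crossover probability $p$, this equals $-\log(e^{\mathbb H_b(p)}-1)$.

**Theorem 1.** *Take any sequence of innocent codebooks that Willie decodes with vanishing error probability. For every $c<c_B$, there is a reliable covert sequence with these innocent codebooks, a key of $O(N_n)$ nats, and $\log M_1\ge cN_n$ for large $n$. In particular, $c^\star\ge c_B$.*

*Proof.* We use the binary dirty-paper scheme of [11], [12] on a secret set of positions.

*a) Random code generation.* Fix a small $\xi>0$. Let $N=(1-\xi)N_n$, $\varphi=1/(1+e^{c_B})$ and $m=\lceil N/\varphi\rceil$. Set
$$
L=\big\lceil e^{m(\log2-\mathbb H_b(\varphi)+\xi)}\big\rceil,\qquad M_1=\big\lfloor e^{m(c_B\varphi-3\xi)}\big\rfloor .
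$$
Since $\mathbb H_b(\varphi)-c_B\varphi=\log(1+e^{-c_B})=\log2-C_B$, we have
$$
M_1L\le2e^{m(C_B-2\xi)}.\tag{7}
$$
For now, the key consists of a $\mathrm{Binomial}(n,N/n)$ number $w$, a uniform set $\mathcal A$ of $w$ positions, an independent uniform set $\mathcal B$ of $m$ positions, and $L$ independent uniform words in $\{-1,1\}^{\mathcal B}$ for each covert message.

To send $(i,j)$, Alice finds the first word of message $i$ at Hamming distance exactly $w$ from the restriction of $\mathbf s_j$ to $\mathcal B$, and writes it on $\mathcal B$. If there is no such word, she flips $\mathbf s_j$ on $\mathcal A$.

*b) Reliability at Bob.* As $w/m\to\varphi$ in probability, the failure probability, which is at most $\mathbb E\exp(-L\binom mw2^{-m})$, vanishes. Say that a word $u$ passes if
$$
\sum_{\ell\in\mathcal B}\log\frac{P_{u_\ell}(Y_\ell)}{P_0(Y_\ell)}\ge m(C_B-\xi).
$$
Bob outputs the unique message with a passing word, and outputs $0$ if there is no such unique message. The written word passes with probability tending to one, by the law of large numbers. A word independent of $\mathbf Y$ passes with probability at most $e^{-m(C_B-\xi)}$, by Markov's inequality. By (7), Bob's error probability vanishes under both hypotheses.

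*c) Covertness.* Given $w$, the flipped set is uniform among the sets of size $w$. Hence, for every $(i,j)$, the flips are i.i.d. with probability $N/n$. Willie's output distribution $\widetilde Q_j$ therefore satisfies
$$
\mathbb D(\widetilde Q_j\|\overline Q_j)=n\,v_W(N/n)\le(1-\xi)\delta_n .
$$

*d) Reduction of the key.* We use a concentration argument as in [20]. Sample $T=\lceil(2+\chi)^{2N}\rceil$ independent keys, and let the actual key be a uniform index into this list. Fix $(i,j)$, and let $\varepsilon$ be the variational distance between Willie's resulting distribution and $\widetilde Q_j$.

The output distribution $Q$ of a pattern of $w$ flips has $\sum_{\mathbf z}Q(\mathbf z)^2/\overline Q_j(\mathbf z)=(1+\chi)^w$. Separating the keys with $w>2N$ and applying the Cauchy–Schwarz inequality to the others gives
$$
\mathbb E\varepsilon\le\mathbb P(w>2N)+\sqrt{(1+\chi)^{2N}/T}=e^{-\Omega(N)}.
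$$
By McDiarmid's inequality, $\varepsilon$ exceeds its mean by $T^{-1/4}$ with probability at most $e^{-2\sqrt T}$. There are at most $M_12^n$ pairs $(i,\mathbf s_j)$, and $N=n^{1/2-o(1)}$. A union bound, together with Markov's inequality for Bob's error probability, yields a reliable list with $\varepsilon=e^{-\Omega(N)}$ for all pairs.

The divergence from $\overline Q_j$ then changes by at most $O(n\varepsilon)+\mathbb H_b(\varepsilon)=o(\delta_n)$, so the code is covert. By Pinsker's inequality, Willie still decodes $W_2$ when $W_1\ne0$. Choosing $\xi$ small completes the proof. ∎

**Theorem 2.** *Let Bob's channel be a BSC with crossover probability $p\in(0,\frac12)$. If*
$$
\mathbb H_b(q)<\frac{2p(1-p)}{p^2+(1-p)^2}\,\log 2,\tag{8}
$$
*then every reliable covert sequence with $\log M_2=nC_W-o(n)$, with a key of any length, has $\log M_1\le(c_B+o(1))N_n$. Consequently,*
$$
c^\star=-\log\big(e^{\mathbb H_b(p)}-1\big).
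$$

*Proof.* *a) Choice of the probe.* Put $\rho=1-2p$. By (8), we can choose $\kappa$ with
$$
\frac{2\rho^2}{1+\rho^2}<\kappa<\frac{C_W}{\log2}.\tag{9}
$$
By (2), $C_B\le\rho^2\log2<C_W$. Thus $q<p$, and $v_B\le v_W$ by data processing. Jensen's inequality gives $C_B\le\log(1+\rho^2)$, so that
$$
1-\kappa<\frac{1-\rho^2}{1+\rho^2}\le e^{-c_B}.\tag{10}
$$
We may therefore define $\kappa'\in(0,\kappa)$ and $z^*>0$ by
$$
1-\kappa'=(1-\kappa)e^{c_B},\qquad \kappa(1-e^{-z^*})=1-e^{-c_B}.
$$
These relations imply $\kappa'=\kappa e^{c_B-z^*}$.

The probe $V^0$ outputs either the innocent symbol $S$ or an erasure. It outputs $S$ with probability $\kappa$ if $X=S$, and with probability $\kappa'$ if $X\ne S$. Flipped symbols are thus erased $e^{c_B}$ times as often as the others. Under the distribution used in Theorem 1, this makes $S$ uniform given $X$ and an erasure. The use of a random subset of symbols is akin to the proof of the Chernoff bound in [21]. We have
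$$
v_{V^0}(1)=d_b(\kappa'\|\kappa)=\kappa'(c_B-z^*)+(1-\kappa')c_B=c_B-\kappa'z^*.\tag{11}
$$

*b) Single-letter inequalities.* The following lemma is proved in Appendix C.

**Lemma 4.** *This probe satisfies (A)–(D) with $\tau_0=1$ and $\gamma=\kappa'z^*$.*

*c) Asymptotic behavior.* By (5) and (11),
$$
\mathcal D(V_B)\le c_BF+O\big(\sqrt{\delta_n(G+F)}\big).
$$
Lemma 1 gives $F\le N_n$ and $G=o(n)$, and (4) yields the upper bound. Theorem 1 gives equality. ∎

**Remark 1.** For each $q$, condition (8) holds for all $p$ above a threshold smaller than $\frac12$. For $q=0.1$, it holds for all $p\in[0.2,0.5)$. At $p=0.2$ the optimum is $0.432$ nats per flip, whereas $D_B=0.832$. As $p\to\frac12$, we have $c_B\sim\rho^2$ and $D_B\sim2\rho^2$, so exactly half of the value given by the formula of [1] survives in the limit.

A different probe gives a weaker bound that needs no margin between the two capacities.

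**Theorem 3.** *Suppose that $C_B<C_W$ and that $v_B\le r\,v_W$ on $[0,1]$ for some $r\in[1,2)$. Then*
$$
c^\star\le\bar c:=\Big(2-\frac1r\Big)D_B-C_B .
$$
*In particular, $c^\star\le D_B-C_B$ for every BSC receiver with $q<p<\frac12$.*

*Proof.* Take $\theta>0$ with $\theta\log2+(1-\theta)C_B<C_W$. With probability $\theta$, the probe $V^0$ outputs $S$. Otherwise it applies Bob's channel to $S$ or to $X$, chosen by a hidden fair coin. It reveals which of these two modes it used. Condition (A) holds by the choice of $\theta$.

By convexity, $v_{V^0}(\mu)=(1-\theta)v_B(\mu/2)\le v_B(\mu)/2$. Since $v_B(\mu)\ge2\mathbb E[\varrho^2]\mu^2$, condition (B) holds with $\tau_0=2/r-1$. By (3), $v_{V^0}(1)\le D_B/2-C_B$.

Next, $\Delta_{V^0}(\pi,t)=\theta\,d(s\|t)+(1-\theta)\Phi(\frac{s+x}2,t)$. Using (1), (2) and $|x-s|\le2\phi$, we obtain
$$
\Theta(\pi,t)\le\Big(\frac{D_B}2(1+|t|)+2\theta D_B\Big)\phi-\frac\theta2\big(1-\mathbb E\varrho^2\big)(s-t)^2.
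$$
This gives (C), and it gives (D) with $\gamma=D_B/2+2\theta D_B$. By Lemma 2, it also bounds the derivative of $\mathcal D(V^\tau)$ on $[\tau_0,1]$ by $(1+2\theta)D_BF$. Adding this contribution to (5) gives
$$
\mathcal D(V_B)\le(\bar c+2\theta D_B)F+O\big(\sqrt{\delta_n(G+F)}\big).\tag{12}
$$
Apply Lemma 1, let $n\to\infty$, and then let $\theta\to0$. For a BSC with $p>q$, data processing allows $r=1$. ∎

**Remark 2.** For $p<q$, the throughput $D_B$ is achievable [1]. Hence $c^\star$ drops by at least $C_W$ as $p$ crosses $q$. For the pairs $p>q$ that violate (8), we have only shown that $c_B\le c^\star\le D_B-C_B$, and the exact value remains open.

For symmetric channels, the keyless condition of [1] reads $D_B>D_W$. The next theorem shows that this condition need not give even the square-root scaling once Bob cannot decode the innocent codeword.

**Theorem 4.** *Under the hypotheses of Theorem 3, suppose that $\bar c<D_W<D_B$. Let $G_n/\sqrt n\to\infty$ and $G_n=o(n)$. Every keyless reliable covert sequence with $\log M_2\ge nC_W-G_n$ satisfies*
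$$
\log M_1=O\big(\sqrt{\delta_nG_n}\big),
$$
*and some such sequence attains this order.*

*Proof.* *a) Converse.* Without a key, $\mathbf X$ is a function of $(W_1,W_2)$. As in [1], [3],
$$
\log M_1\ge\mathbb I(W_1;\mathbf Z|W_2)=D_WF-\mathcal W(V_W)\ge D_WF-\delta_n .
$$
By Lemma 1, $G+F=O(G_n)$. Choose $\theta$ in (12) so that $\bar c+2\theta D_B<D_W$. Then (4) and (12) give
$$
\Big(1-\frac{\bar c+2\theta D_B}{D_W}-o(1)\Big)\log M_1=O\big(\sqrt{\delta_nG_n}\big).
$$

*b) Achievability.* Fix $m=\lfloor G_n/(2C_W)\rfloor$ positions of every innocent codeword to $+1$. On the other positions, the innocent code needs at most $(n-m)C_W-G_n/2+O(1)$ nats. Since $G_n/\sqrt n\to\infty$, Feinstein's bound and Chebyshev's inequality provide such a code with vanishing error probability.

On the fixed positions, we use the following consequence of [3, Theorem 2]. If $D_B>D_W$, $m\to\infty$, $\delta\to0$ and $\delta=m^{-o(1)}$, then there are keyless deterministic codes of length $m$ with a constant innocent word, divergence at most $\delta$, vanishing error probability under both hypotheses, and $\Theta(\sqrt{m\delta})$ message nats. Taking $\delta=\delta_n$ proves the claim. ∎

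**Example 1.** Let $q=\frac14$. Let Bob observe a BSC with crossover probability $\frac15$, whose output is then erased with probability $\frac13$. We have
$$
C_B\approx0.1285<C_W\approx0.1308,\qquad D_B=\tfrac25\log4\approx0.5545>D_W=\tfrac12\log3\approx0.5493.
$$
With $y=1-2\mu$,
$$
\frac{v_B''(\mu)}{v_W''(\mu)}=\frac{24}{25}\cdot\frac{1-y^2/4}{1-9y^2/25}\le\frac98 .
$$
Integrating twice shows that we may take $r=\frac98$. Then $\bar c\approx0.4876<D_W$, and Theorem 4 applies. A backoff $G_n=n^a$ with $\frac12<a<1$ gives an optimal keyless payload of $n^{a/2-o(1)}$ nats. With a key, Theorem 1 gives $n^{1/2-o(1)}$ nats on the same channels.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\mu_{j,\ell}$ be the probability of a flip at position $\ell$ given $W_2=j$. Since $\overline Q_j$ is a product distribution, $\sum_\ell v_W(\mu_{j,\ell})\le\mathbb D(\widehat Q_j\|\overline Q_j)\le\delta_n$. Convexity gives $n\,v_W(F/n)\le\delta_n$, so $F\le N_n$.

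The bound on $G$ is of the type proved in [22], and we include the argument. Let $\overline Q$ be the distribution of $\overline{\mathbf Z}$, let $I_j=\mathbb D(\overline Q_j\|\overline Q)$, and let $\lambda=\log\frac{1-q}q$. Changing one symbol changes $\log(\overline Q_j/\overline Q)$ by at most $2\lambda$. By the Efron–Stein inequality, its variance under $\overline Q_j$ is at most $n\lambda^2$. It therefore exceeds $I_j+2\lambda\sqrt n$ with probability at most $\frac14$.

Willie's decoding set for $j$ has $\overline Q_j$-probability at least $\frac12$, so its $\overline Q$-probability is at least $\frac14e^{-I_j-2\lambda\sqrt n}$. Summing over the retained messages and applying Jensen's inequality gives
$$
\mathbb I(\mathbf S;\overline{\mathbf Z})\ge\log(M_2/8)-2\lambda\sqrt n.
$$

Next, $\mathbf S$ has distribution $P_{\mathbf S}$ given each value of $U$. By joint convexity of relative entropy,
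$$
\mathcal D(V)\le\mathbb E\,\mathbb D\big(V^{\otimes n}(\cdot|\mathbf S,\mathbf X)\,\|\,\overline V^{\otimes n}(\cdot|\mathbf S)\big)=v_V(1)F.
$$
Finally, (4) follows from Fano's inequality and $\mathbb I(W_1;\mathbf Y|K)\le\mathbb I(U;\mathbf Y)\le\mathcal D(V_B)$. ∎

*Proof of Lemma 2.* Consider any of the three divergences. Let $k(\mathcal I)$ be its value when $V^1$ is used on the positions in $\mathcal I$ and $V^0$ elsewhere. Its value at $V^\tau$ is $\mathbb E\,k(\mathcal I)$, where $\mathcal I$ contains each position independently with probability $\tau$. The derivative is therefore
$$
\sum_\ell\mathbb E\big[k(\mathcal I\cup\{\ell\})-k(\mathcal I\setminus\{\ell\})\big].
$$
Expand both terms by the chain rule with position $\ell$ last. The contributions of $\mathbf O_{\sim\ell}$ cancel. If the probe $V$ is used at position $\ell$, the last term is the expectation of $\Delta_V(\pi_\ell,t_\ell)$ for $\mathcal D$, of $\Delta_V(\pi_\ell,0)$ for $\mathcal U$, and of $v_V(\nu_\ell)$ for $\mathcal W$. ∎

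## Appendix B: Proof of Lemma 3

Write $\langle a\rangle=\int_0^{\tau_0}\sum_\ell\mathbb E[a_\ell]\,d\tau$. In particular, $\langle\phi\rangle=\tau_0F$.

*a) The flips cannot be located.* By (B), $v_{V^{\tau_0}}\le v_W$. Lemma 2, applied between $V^{\tau_0}$ and $V_W$, gives $\mathcal W(V^{\tau_0})\le\mathcal W(V_W)\le\delta_n$. Applying it along $V^\tau$ and using the first part of (B), we get
$$
\eta\langle\nu^2\rangle\le\mathcal W(V^{\tau_0})-\mathcal W(V^0)\le\delta_n.\tag{13}
$$

*b) The output of $V^0$ is close to its uniform-input distribution.* Let $\rho_W=1-2q$. We claim that, for some constant $A'$ and all $\pi$,
$$
\Delta_{V^0}(\pi,0)\le d(\rho_Ws\|0)+A'\phi.\tag{14}
$$
Write $R_s$ for the output distribution of $\overline{V^0}$ with input mean $s$. By (A), the capacity of $\overline{V^0}$ equals $d(\rho'\|0)$ for some $\rho'<\rho_W$. Mrs. Gerber's lemma [23] states that $u\mapsto\mathbb H_b(a*\mathbb H_b^{-1}(u))$ is convex, where $*$ denotes binary convolution. Jensen's inequality over the BSC components of $\overline{V^0}$ then gives
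$$
\mathbb D(R_s\|R_0)\le d(\rho's\|0).
$$
The variational distance between $\pi V^0$ and $R_s$ is at most $\phi$, and both are absolutely continuous with respect to $R_0$. For a sufficiently small constant $\phi_0$, there are three cases.

- If $\phi\le\phi_0$ and $|s|\le\frac12$, then $R_s\ge R_0/2$. Hence $\mathbb D(\cdot\|R_0)$ is uniformly Lipschitz near $R_s$, and (14) follows.
- If $\phi\le\phi_0$ and $|s|>\frac12$, then $d(\rho_Ws\|0)-d(\rho's\|0)$ is bounded away from zero. Uniform continuity of $\mathbb D(\cdot\|R_0)$ gives (14).
- If $\phi>\phi_0$, then (14) holds because $\mathbb D(\cdot\|R_0)$ is bounded.

Let $V^*$ be the probe that applies Willie's channel to $S$ and ignores $X$. Then $\Delta_{V^*}(\pi,0)=d(\rho_Ws\|0)$. Also $\mathcal U(V^*)=G$, because $U$ is independent of $\mathbf S$. Lemma 2 between $V^*$ and $V^0$, together with (14), gives
$$
\mathcal U(V^0)\le G+A'F.\tag{15}
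$$

*c) Few positions are predictable.* Insert (C) into the first two identities of Lemma 2 and integrate. Since divergences are nonnegative,
$$
\eta\langle(s-t)^2\rangle\le\mathcal D(V^0)+AF,\qquad \eta\langle s^2\rangle\le\mathcal U(V^0)+AF .
$$
The same $s_\ell$ appears in both inequalities. By Lemma 1 and (15),
$$
\langle t^2\rangle\le2\langle(s-t)^2\rangle+2\langle s^2\rangle=O(G+F).\tag{16}
$$

*d) The flips avoid the predictable positions.* The variable $t_\ell$ is a function of $\mathbf O_{\sim\ell}$ alone. Therefore
$$
\mathbb E[\phi_\ell|t_\ell|]=\mathbb E\big[\mathbb 1\{X_\ell\ne S_\ell\}\,|t_\ell|\big]=\mathbb E[\nu_\ell|t_\ell|].
$$
By (13), (16) and the Cauchy–Schwarz inequality, $\langle\phi|t|\rangle=O(\sqrt{\delta_n(G+F)})$. Finally, Lemma 2 and (D) give
$$
\mathcal D(V^{\tau_0})\le\mathcal D(V^0)+\gamma\langle\phi\rangle+A\langle\phi|t|\rangle .
$$
Since $\mathcal D(V^0)\le v_{V^0}(1)F$, this proves (5). ∎

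## Appendix C: Proof of Lemma 4

*Condition (A).* The channel $\overline{V^0}$ is an erasure channel with capacity $\kappa\log2<C_W$.

*Condition (B).* We have already seen that $v_B\le v_W$. Put $\epsilon=1-\kappa$ and $\epsilon_1=\frac{1-\rho^2}{1+\rho^2}$. Given $S$, the probe's output is determined by its erasure indicator. This indicator has parameter $\epsilon$ without a flip and $\epsilon e^{c_B}$ with a flip.

Consider the binary channel that outputs $1$ with probability $\epsilon e^{c_B}$ on input $1$, and with probability $\epsilon(1-\epsilon_1e^{c_B})/(1-\epsilon_1)$ on input $0$. By (10), both numbers lie in $[0,1]$. This channel maps the Bernoulli parameters $\epsilon_1$ and $1$ to $\epsilon$ and $\epsilon e^{c_B}$. By data processing,
$$
v_{V^0}(\mu)\le\tilde v(\mu):=d_b\big(\epsilon_1+\mu(1-\epsilon_1)\,\|\,\epsilon_1\big).
$$
Direct differentiation gives
$$
v_B''=\frac{4\rho^2}{1-\rho^2+4\rho^2\mu(1-\mu)},\qquad
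\tilde v''=\frac{4\rho^2}{2(1-\mu)(1-\rho^2)+4\rho^2\mu(1-\mu)}.
$$
The difference $v_B-\tilde v$ vanishes together with its derivative at $0$. Its second derivative is positive on $[0,\frac12)$ and negative on $(\frac12,1)$. Its value at $1$ is $2\rho\operatorname{artanh}\rho-2\operatorname{artanh}\rho^2$, which is positive by strict convexity of $\operatorname{artanh}$ on $[0,1)$. Hence $v_B-\tilde v\ge\eta\mu^2$ for some $\eta>0$.

*Condition (C).* The output is unerased with probability at least $\kappa(1-\phi)$. Let $s'$ be the mean of $S$ given that it is unerased. This conditioning only lowers the weight of the event $\{S\ne X\}$, so $|s'-s|\le2\phi$ and $|s'-x|\le4\phi$. By the chain rule and (2),
$$
\Delta_{V^0}(\pi,t)\ge(1-\phi)\,\kappa\,d(s'\|t)\ge(1-\phi)\Big[\Phi(s',t)+\frac{\kappa-\rho^2}2(s'-t)^2\Big].
$$
Both terms in the bracket are bounded and Lipschitz in $s'$, uniformly in $t$. Consequently,
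$$
\Delta_{V^0}(\pi,t)\ge\Phi(x,t)+\frac{\kappa-\rho^2}2(s-t)^2-A\phi
$$
for some constant $A$. Since $\kappa>\rho^2$, this is (C).

*Condition (D).* For $|t|\ge t_0$, with any fixed $t_0>0$, condition (D) follows from (C) after enlarging $A$. It remains to treat small $|t|$. By symmetry, we may assume that $x\ge t$.

The probe outputs $-1$ with probability at most $\kappa\frac{1-x}2+\kappa'\phi$ under $\pi$, and with probability $\kappa\frac{1-t}2$ under the reference distribution. For $z\ge0$, apply the variational formula for relative entropy with the test function $-z\,\mathbb 1\{O=-1\}$. This gives
$$
\Delta_{V^0}(\pi,t)+z\kappa'\phi\ \ge\ L_z(x):=-z\kappa\frac{1-x}2-\log\Big(1-\kappa\frac{1-t}2(1-e^{-z})\Big).\tag{17}
$$
The affine functions $L_z$ are the tangents of
$$
g(x)=d_b\Big(\kappa\frac{1-x}2\,\Big\|\,\kappa\frac{1-t}2\Big).
$$
As $z$ increases from $0$ to $\infty$, the point of tangency moves from $t$ to $1$.

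We first show that $g\ge\Phi(\cdot,t)$ on $[t,1]$. Both functions vanish together with their derivatives at $x=t$, and
$$
g''(x)=\frac1{(2/\kappa-1)-(2/\kappa-2)x-x^2},\qquad \partial_x^2\Phi(x,t)=\frac1{\rho^{-2}-x^2}.
$$
By (9), $2/\kappa-1<\rho^{-2}$. Hence $g''\ge\partial_x^2\Phi$ on $[-t_0,1)$ for small $t_0$, which proves the claim for $|t|\le t_0$.

Now define $z(t)$ by $L_{z(t)}(1)=\Phi(1,t)$, that is,
$$
1-e^{-z(t)}=\frac{2(1-e^{-\Phi(1,t)})}{\kappa(1-t)}.
$$
By (6), $2(1-e^{-C_B})=1-e^{-c_B}$. Thus $z(0)=z^*$, and $z(t)$ is well defined and smooth near $0$. Let $x_0$ be the point at which $L_{z(t)}$ touches $g$.

- If $x\in[t,x_0]$, the tangent at $x$ has $z\le z(t)$ and satisfies $L_z(x)=g(x)\ge\Phi(x,t)$.
- If $x\in[x_0,1]$, we take $z=z(t)$. The affine function $L_{z(t)}$ is at least the convex function $\Phi(\cdot,t)$ at both $x_0$ and $1$, and therefore at $x$.

In both cases, (17) gives
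$$
\Theta(\pi,t)\le\kappa'z(t)\,\phi\le(\kappa'z^*+A|t|)\,\phi
$$
for some constant $A$, which is (D). ∎

## References

[1] K. S. K. Arumugam and M. R. Bloch, "Embedding covert information in broadcast communications," *IEEE Trans. Inf. Forensics Security*, 2019; arXiv:1808.09556.

[2] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, 2013.

[3] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, 2016.

[4] L. Wang, G. W. Wornell, and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, 2016.

[5] P. H. Che, M. Bakshi, and S. Jaggi, "Reliable deniable communication: Hiding messages in noise," *Proc. IEEE ISIT*, 2013.

[6] D. Kibloff, S. M. Perlaza, and L. Wang, "Embedding covert information on a given broadcast code," *Proc. IEEE ISIT*, 2019.

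[7] A. Bounhar, M. Sarkiss, and M. Wigger, "Mixing a covert and a non-covert user," arXiv:2305.06268.

[8] H. Ahmadi, C. Deppe, B. A. Bash, and E. A. Jorswieck, "Square-root law for covert communication with warden-favorable side information," arXiv:2607.14013.

[9] L. Chen and D. Cao, "Second-order detectability of local channel perturbations with random codebooks," arXiv:2612.05113.

[10] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, 1980.

[11] R. J. Barron, B. Chen, and G. W. Wornell, "The duality between information embedding and source coding with side information and some applications," *IEEE Trans. Inf. Theory*, 2003.

[12] R. Zamir, S. Shamai, and U. Erez, "Nested linear/lattice codes for structured multiterminal binning," *IEEE Trans. Inf. Theory*, 2002.

[13] I. Marić, A. Goldsmith, G. Kramer, and S. Shamai, "On the capacity of interference channels with one cooperating transmitter," arXiv:0710.3375.

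[14] N. Liu, I. Marić, A. Goldsmith, and S. Shamai, "Capacity bounds and exact results for the cognitive Z-interference channel," arXiv:1112.2483.

[15] R. Bustin, H. V. Poor, and S. Shamai, "The effect of maximal rate codes on the interfering message rate," arXiv:1404.6690.

[16] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016.

[17] S.-H. Lee, L. Wang, A. Khisti, and G. W. Wornell, "Covert communication with channel-state information at the transmitter," *IEEE Trans. Inf. Forensics Security*, 2018.

[18] C. Méasson, A. Montanari, T. Richardson, and R. Urbanke, "The generalized area theorem and some of its consequences," *IEEE Trans. Inf. Theory*, 2009.

[19] A. Gohari and C. Nair, "Outer bounds for multiuser settings: The auxiliary receiver approach," *IEEE Trans. Inf. Theory*, 2022.

[20] P. Cuff, "Soft covering with high probability," *Proc. IEEE ISIT*, 2016.

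[21] R. Impagliazzo and V. Kabanets, "Constructive proofs of concentration bounds," *Proc. APPROX-RANDOM*, 2010.

[22] Y. Polyanskiy and S. Verdú, "Empirical distribution of good channel codes with nonvanishing error probability," *IEEE Trans. Inf. Theory*, 2014.

[23] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, 1973.
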